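\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Price of Rounding with $K$ Sample Paths\\ in Online Service Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the rounding step of randomized online service caching, in which an edge server follows one of $K$ equally likely sample paths to implement a fractional solution whose entries are multiples of $1/K$. The regret analysis of Fan, Hou, and Mai charges this step a factor of $3$ in instantiating cost, and a classical paging argument gives $2$ when instantiating costs are equal. We ask for the smallest factor that is attainable for every forwarding cost when the choice of the path is the only source of randomness. Let there be $N$ services and $M$ cache slots, and let $m=\min\{M,N-M\}$. For equal instantiating costs, we prove that this factor is exactly $2-1/K$ whenever $m\ge 2^{K+1}$. For all $K$ and $m$, we determine its distance from $2$ up to an absolute constant. The distance is $\Theta(\log K/\log m)$ when $\log_2^2m\le K\le m$. Our lower bounds allow any fixed prediction window. The matching algorithms need no predictions, although the one for general $m$ is not computationally efficient. Finally, for $K\ge4$ and $m\ge4K^4$, one service of vanishing cost raises the factor to at least $5/2-3/(2K)$.
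\end{abstract}

\section{Introduction}
\label{sec:intro}

An edge server can answer a request quickly only if it hosts the requested service. It has room for few services, and each change to its cache requires a download and an installation. A service caching policy therefore trades the cost of forwarding requests against the cost of instantiating services, with limited knowledge of future demand.

A common design first computes a fractional solution and then rounds it online. The rounding step has to meet three requirements. First, every realized cache must respect the storage limit. Second, the expected forwarding cost should not exceed that of the fractional solution. Third, the realized cache should change little more than the fractional one does.

The Randomized Online Service Caching (ROSC) algorithm of Fan \textit{et al.}~\cite{rosc} meets these requirements with $K$ sample paths, one of which is selected at the start. Its dynamic regret analysis pays for this twice. The instantiating cost is multiplied by $3$, a factor that is built into the objective that ROSC minimizes, and quantizing probabilities to multiples of $1/K$ adds a term of order $T/K$ over $T$ slots. For equal instantiating costs, the exchange argument of Blum \textit{et al.}~\cite{bbk} lowers the factor to $2$. To our knowledge, no smaller factor for general caches, and no matching lower bound, has been published.

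In this paper, we determine how far this factor can be reduced when the $K$ paths are updated deterministically. The answer depends on whether the services are numerous enough to force two of them onto exactly the same set of paths. If they are, an adversary can make almost every change cost two downloads. If they are not, we show that the sets of paths can be kept in general position. The difficulty in doing so is that separating two services displaces a third one, onto a path that the adversary has partly chosen.

Our contributions are as follows. They concern factors that hold for every forwarding cost, and they are stated in terms of $m=\min\{M,N-M\}$, where $N$ is the number of services and $M$ is the cache size. First, for equal instantiating costs, the optimal factor is exactly $2-1/K$ when $m\ge2^{K+1}$. Second, for equal costs and all $K$ and $m$, it is $2-\Theta(1/d)$, where $d\le K$ is essentially the largest integer with $\sum_{\ell<d}\binom K\ell\le m/2$. Hence, as $K$ grows, the factor stays bounded away from $2$ if and only if $K=m^{\Omega(1)}$. Third, with a single service of vanishing cost and $m\ge4K^4$, our lower bound tends to $5/2$. We also show that the quantization term $T/K$ cannot be avoided in general. All lower bounds hold even for algorithms that see the requests, have a prediction window, and do not preserve the caching probabilities. They limit the rounding of arbitrary fractional solutions, and are not regret lower bounds for the caching problem itself.

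Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the problem. Section~\ref{sec:alg} describes the rounding algorithm. Section~\ref{sec:factor} establishes the optimal factor, using a selection rule that is developed in Section~\ref{sec:rule}. Section~\ref{sec:unequal} treats unequal costs and quantization, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Most studies of online cache rounding give upper bounds. Blum \textit{et al.}~\cite{bbk} lose a factor of $2$ for unweighted paging, and Algorithm~\ref{alg:round} below uses their exchange step. The same factor appears in recent work by Lu \textit{et al.}~\cite{lu}. Bansal \textit{et al.}~\cite{bbn,bbmn} obtain constant factors for weighted paging and for the $k$-server problem on hierarchically separated trees. Naor \textit{et al.}~\cite{naor} give a memoryless rule that loses $O(\log M)$. Fan \textit{et al.}~\cite{rocr} introduce the sample path procedure used by ROSC and prove the factor $3$ for equal instantiating costs. None of these results identifies the best possible factor.

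Another line of work considers algorithms that make a single random choice among a few deterministic policies. Komm and Kr\'alovi\v{c}~\cite{komm} study such algorithms for paging, and Yan and Gan~\cite{yan} find the exact competitive ratio for any number of equally likely policies. Their benchmark is the offline optimum, whereas ours is a given fractional solution. Closest to our setting, Cosson and Massouli\'e~\cite{cosson} convert a quantized fractional solution of a metrical task system into equally likely paths without loss, which covers $M=1$. Coester and Cosson~\cite{coester} give such a conversion for the $k$-server problem on hierarchically separated trees with constant loss. These studies do not determine how the loss of the conversion depends on the number of paths and the cache size.

Our selection rule is derandomized with exponential potentials, in the spirit of the pessimistic estimators of Raghavan~\cite{raghavan}.

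\section{System Model}
\label{sec:model}

We use the cost model of~\cite{rosc}. There are $N$ services, and the edge server can cache $M$ of them, where $1\le M<N$. In slot $t\in\{1,\dots,T\}$, service $n$ receives $\lambda_{n,t}$ requests, and $\Lambda_t:=[\lambda_{1,t},\dots,\lambda_{N,t}]$. Forwarding a request costs $\alpha>0$, and loading service $n$ costs $\beta_n>0$. Write $[x]_+:=\max\{x,0\}$. For a sequence $Y$ of vectors in $[0,1]^N$ with $Y_0=\mathbf 0$, the forwarding and instantiating costs are
\begin{align*}
F(Y)&:=\alpha\sum_{t=1}^T\sum_{n=1}^N\lambda_{n,t}(1-y_{n,t}),\\
I(Y)&:=\sum_{t=1}^T\sum_{n=1}^N\beta_n[y_{n,t}-y_{n,t-1}]_+ .
\end{align*}

Fix integers $K\ge2$ and $W\ge1$. Let $\mathbb D$ be the set of vectors in $[0,1]^N$ with sum at most $M$, and let $\mathbb D_K$ consist of those whose entries are multiples of $1/K$. A vector is \emph{full} if its sum is $M$. An \emph{ensemble} is a list of $K$ caches, each with at most $M$ services. We identify caches with their indicator vectors, and say that an ensemble \emph{represents} the average of these vectors. The input is a request sequence together with a fractional solution $P_1,\dots,P_T\in\mathbb D$.

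\begin{definition}
A $K$-path algorithm is a deterministic procedure that, knowing $T$, $P_{1:t+W-1}$, and $\Lambda_{1:t+W-1}$, outputs an ensemble $X_{1,t},\dots,X_{K,t}$ in slot $t$.
\end{definition}

The server follows one path $X_k$, chosen uniformly at random. Let $\bar X_t$ be the vector represented in slot $t$, and let $\bar I:=\frac1K\sum_kI(X_k)$. The expected cost is $C:=F(\bar X)+\bar I$.

\begin{definition}[Rounding Factor]
A $K$-path algorithm attains factor $c$ if
\begin{equation}
C\le F(P)+c\,I(P)+o(T) \label{eq:factor}
\end{equation}
uniformly over all inputs with $P_t\in\mathbb D_K$. The optimal factor $c^*$ is the infimum of all $c$ such that, for every $\alpha>0$, some $K$-path algorithm attains factor $c$.
\end{definition}

Additive terms written as $O(1)$, $o(T)$, or $\Omega(T)$ may depend on the system parameters, but not on the input.

The procedure in~\cite{rocr,rosc} makes random choices when it updates the paths. Its bound holds for every outcome of these choices, so fixing them yields a $K$-path algorithm with factor $3$ for equal costs. Algorithms whose guarantee holds only on average over additional hidden randomness are outside our model. The goal of this work is to determine $c^*$.

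\section{Sample Path Rounding Algorithm}
\label{sec:alg}

The algorithm maintains an ensemble that represents a full vector $\hat P\ge P_t$. Initially, all paths hold the same $M$ services. We drop the time index when it is clear. The \emph{support} $S_n$ of service $n$ is the set of paths that cache it, and its \emph{level} is $\ell_n:=|S_n|=K\hat p_n$. A service is \emph{fractional} if $0<\ell_n<K$.

A \emph{transfer} $i\to j$ lowers $\ell_i$ by one and raises $\ell_j$ by one. It is \emph{blocked} if $S_i\subseteq S_j$, and \emph{direct} otherwise. Algorithm~\ref{alg:round} performs a direct transfer with one load and a blocked transfer with two. The service $z$ in line 6 exists because $X_A$ and $X_B$ are distinct sets of the same size. It differs from $i$ and $j$, which both belong to $X_A$.

\begin{algorithm}
\caption{Sample Path Rounding in Slot $t$}
\label{alg:round}
\begin{algorithmic}[1]
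\WHILE{some service $j$ has $\ell_j<Kp_{j,t}$}
\STATE Pick a service $i$ with $\ell_i>Kp_{i,t}$
\IF{$S_i\not\subseteq S_j$}
\STATE Replace $i$ by $j$ on some path in $S_i\setminus S_j$
\ELSE
\STATE Select $A\in S_i$, $B\notin S_j$, and $z\in X_B\setminus X_A$
\STATE Replace $i$ by $z$ on path $A$, and $z$ by $j$ on path $B$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Since $\hat P\ge P_{t-1}$ when slot $t$ begins, the slot has at most $K\sum_n[p_{n,t}-p_{n,t-1}]_+$ transfers. Since $\hat P\ge P_t$ when it ends, $F(\bar X)\le F(P)$. Suppose that instantiating costs are equal and that, among the first $J$ transfers, at least $\delta J-O(1)$ are always direct. Then
\begin{equation}
C\le F(P)+(2-\delta)I(P)+O(1). \label{eq:delta}
\end{equation}
It remains to understand how large $\delta$ can be made through the selection in line 6, and whether any other algorithm can do better.

\section{Optimal Rounding Factor}
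\label{sec:factor}

Let $m:=\min\{M,N-M\}$. Let $d$ be the largest integer in $\{1,\dots,K\}$ with
\begin{equation*}
2\sum_{\ell=0}^{d-1}\binom K\ell\le m,
\end{equation*}
and let $d=1$ if there is none. Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $\kappa>0$ such that, if all instantiating costs are equal, then for all $K$, $M$, $N$, and $W$,
\begin{equation*}
2-\frac1d\;\le\;c^*\;\le\;2-\max\Big\{\frac1K,\frac\kappa d\Big\}.
\end{equation*}
In particular, $c^*=2-1/K$ if $m\ge2^{K+1}$, and $2-c^*=\Theta(\log K/\log m)$ if $\log_2^2m\le K\le m$. The upper bound needs no predictions and has an additive term $O(1)$.
\end{theorem}

The factor is not monotone in $K$, because a small $K$ also restricts the input to a coarse grid. We prove the theorem in three steps. First, we show that suitable requests force every algorithm to represent the fractional solution exactly. Second, we construct fractional solutions that are expensive to represent. Third, we count the blocked transfers of Algorithm~\ref{alg:round}.

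\subsection{Forcing Exact Probabilities}

Let $e_t:=P_t-\bar X_t$ and $\epsilon:=2\alpha NW/\min_n\beta_n$. We say that the requests are \emph{ranked} if every $\Lambda_t$ is a permutation of $1,\dots,N$ and $\Lambda_{t+W}$ orders the services by nondecreasing $e_{n,t}$. Since $e_t$ is determined by the input up to slot $t+W-1$, ranked requests can be fixed in advance, without knowledge of the selected path. They also satisfy the assumption in~\cite{rosc} that popular services have distinct request counts.

\begin{lemma}
\label{lem:ranked}
Suppose that every $P_t$ is full and that the requests are ranked. Let $\tau_t$ be the number of nonpositive entries of $e_t$. Then
\begin{align*}
C\ge{}&F(P)+(1-\epsilon)\bar I-\epsilon I(P)-O(1)\\
&+\alpha\sum_{t=1}^{T-W}\sum_{n=1}^N\big|\lambda_{n,t+W}-\tau_t-\tfrac12\big|\,|e_{n,t}|.
\end{align*}
\end{lemma}
\begin{IEEEproof}
We have $C=F(P)+\bar I+\alpha\sum_t\langle\Lambda_t,e_t\rangle$, and
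\begin{equation*}
\langle\Lambda_{t+W},e_{t+W}\rangle\ge\langle\Lambda_{t+W},e_t\rangle-N\|e_{t+W}-e_t\|_1 .
\end{equation*}
A nonnegative sequence that starts at zero decreases in total by no more than it increases. Hence
\begin{equation*}
\alpha N\sum_t\|e_{t+W}-e_t\|_1\le\epsilon\,(\bar I+I(P)).
\end{equation*}
Since $P_t$ is full, $\sum_ne_{n,t}\ge0$, and so
\begin{equation*}
\langle\Lambda_{t+W},e_t\rangle\ge\sum_n\big(\lambda_{n,t+W}-\tau_t-\tfrac12\big)e_{n,t}.
\end{equation*}
Every term on the right is nonnegative because the requests are ranked.
\end{IEEEproof}

A \emph{challenge strategy} starts from a full vector in $\mathbb D_K$, called its first target. Whenever it is shown an ensemble that represents its latest target, it names a different full vector in $\mathbb D_K$ as the next target. It has \emph{ratio} $\rho$ if, in every finite play, the average instantiating cost of the sequence of ensembles is at least $\rho$ times the instantiating cost of the sequence of targets, minus $O(1)$.

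\begin{lemma}
\label{lem:force}
Suppose that a challenge strategy has ratio $\rho$. If $\epsilon<1$ and $c<(1-\epsilon)\rho-\epsilon$, then every $K$-path algorithm has inputs with $P_t\in\mathbb D_K$ and $C\ge F(P)+cI(P)+\Omega(T)$. Consequently, $c^*\ge\rho$.
\end{lemma}
\begin{IEEEproof}
Use ranked requests, and let $P_1,\dots,P_W$ be the first target. If $e_t=0$ and no target was named in the preceding $W-1$ slots, show the ensemble of slot $t$ to the strategy. In every case, let $P_{t+W}$ be the latest target at the end of slot $t$. The waiting period ensures that each ensemble shown represents the latest target.

Suppose that $J$ targets are named and that $Z$ slots have $e_t\ne0$. Then $T\le Z+JW$ and $I(P)\ge(J-1)\min_n\beta_n/K$. The loads made between two shown ensembles cost at least as much as moving from one to the other at once, so $\bar I\ge\rho I(P)-O(1)$. Nonzero entries of $e_t$ have magnitude at least $1/K$. Lemma~\ref{lem:ranked} therefore gives
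\begin{equation*}
C\ge F(P)+\big((1-\epsilon)\rho-\epsilon\big)I(P)+\frac{\alpha Z}{2K}-O(1).
\end{equation*}
Since $Z$ or $JW$ is at least $T/2$, the first claim follows. Letting $\alpha\to0$ gives the second.
\end{IEEEproof}

\subsection{Bounding $c^*$ from Below}

\begin{lemma}
\label{lem:lower}
For equal instantiating costs, there is a challenge strategy with ratio $2-1/d$.
\end{lemma}
\begin{IEEEproof}
If $d=1$, alternate between two integral targets. Let $d\ge2$. The first target has $\binom K\ell+1$ services at level $\ell$ for each $\ell=1,\dots,d-1$, and one more service whose level makes their total level a multiple of $K$. These are at most $m$ services. The others can therefore be placed at levels $0$ and $K$ so that the target is full.

The strategy repeats the following round. For $\ell=1,\dots,d-1$ in turn, it finds two services $i,j$ at level $\ell$ with $S_i=S_j$ and names the result of the transfer $i\to j$. Such services exist by the pigeonhole principle, because the earlier transfers of the round remove no service from level $\ell$.

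Each of these targets needs at least two loads. Indeed, all paths hold exactly $M$ services, so a single load would have to replace $i$ by $j$ on a path in $S_i\setminus S_j$, and this set is empty.

Let $u_\ell$ be the unit vector for level $\ell$ in the histogram of levels. The $d-1$ transfers change the histogram by
\begin{equation*}
\sum_{\ell=1}^{d-1}(u_{\ell-1}-2u_\ell+u_{\ell+1})=u_0-u_1-u_{d-1}+u_d .
\end{equation*}
The round ends with one transfer from a service at level $d$ to a service at level $0$, which restores the histogram. Thus a round has $d$ transfers and needs at least $2d-1$ loads.
\end{IEEEproof}

\subsection{Bounding $c^*$ from Above}

For $a\in\{0,\dots,K-1\}$, let \emph{step} $a$ join levels $a$ and $a+1$. A transfer $i\to j$ descends step $\ell_i-1$ and ascends step $\ell_j$. Partition the steps into $G$ intervals, called \emph{classes}. A blocked transfer is \emph{internal} if its two steps lie in the same class.

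\begin{lemma}
\label{lem:count}
If $J_{\rm dir}$ of the first $J$ transfers are direct and $J_{\rm int}$ are internal, then $J-J_{\rm int}\le GJ_{\rm dir}+O(1)$.
\end{lemma}
\begin{IEEEproof}
Number the classes $0,\dots,G-1$ in increasing order, and let $g(a)$ be the number of the class of step $a$. A transfer changes the bounded quantity $\sum_n\sum_{a<\ell_n}g(a)$ by $g(\ell_j)-g(\ell_i-1)$. This change is zero for internal transfers and at least $-(G-1)$ for direct ones. It is at least $1$ for the remaining transfers, since a blocked transfer has $\ell_i\le\ell_j$.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:main}, with the help of Theorem~\ref{thm:rule} from the next section.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemmas~\ref{lem:force} and~\ref{lem:lower}. If every step is its own class, then no transfer is internal. Lemma~\ref{lem:count} and \eqref{eq:delta} give $c^*\le2-1/K$, whatever is selected in line 6. It remains to prove $c^*\le2-\kappa/d$ for $d<K$.

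We first reduce the number of services. A full vector in $\mathbb D_K$ has at most $Km$ fractional services, because $\sum_n\ell_n=KM$ and $\sum_n(K-\ell_n)=K(N-M)$. Run the transfers in a virtual system with $N':=2Km+2$ services and cache size $Km+1$. Each fractional real service is tied to a virtual service with the same support, and all untied virtual services are integral. At least one untied service is then at level $0$, and at least one is at level $K$. An integral real service is tied to one of these when it enters a transfer, and a service is untied when it becomes integral. The service $z$ is always fractional, so every virtual operation can be copied to the real system.

Let $\nu:=\ln N'$ and $x:=K/d$. By the maximality of $d$, we have $m<2\sum_{\ell\le d}\binom K\ell\le2(ex)^d$. Hence $N'\le8K(ex)^d$. Since $\ln K\le d\ln(ex)$, we obtain
\begin{equation}
\nu\le5d\ln(ex),\qquad \frac K\nu\ge\frac{x}{5\ln(ex)}. \label{eq:nu}
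\end{equation}
Let $\eta$ be the constant of Theorem~\ref{thm:rule}. If $K<\eta^{-10}\nu$, then \eqref{eq:nu} bounds $x$ by an absolute constant, and the bound $2-1/K$ suffices. Otherwise $\ln(K/\nu)\ge1$, and \eqref{eq:nu} gives $\ln(K/\nu)=\Omega(\ln(ex))$. Therefore $\nu/\ln(K/\nu)=O(d)$. Theorem~\ref{thm:rule}, applied to the virtual system, now yields \eqref{eq:delta} with $\delta=\Omega(1/d)$.

Finally, $d=K$ if $m\ge2^{K+1}$. Suppose that $\log_2^2m\le K\le m$. Then $2^{d-1}\le m$ gives $d-1\le\sqrt K$, so $K^{(d-1)/2}\le\binom K{d-1}\le m$. The maximality of $d$ gives $m=K^{O(d)}$. Hence $d=\Theta(\log m/\log K)$.
\end{IEEEproof}

\section{A Selection Rule for Blocked Transfers}
\label{sec:rule}

In this section, we specify line 6 of Algorithm~\ref{alg:round} so that internal transfers cannot make up almost all transfers. The result is as follows.

\begin{theorem}
\label{thm:rule}
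There are absolute constants $\eta,\kappa'>0$ with the following property. If $N\ge3$ and $K\ge\eta^{-10}\nu$, where $\nu:=\ln N$, then some deterministic selection rule guarantees, for every sequence of $J$ transfers,
\begin{equation*}
J_{\rm dir}\ge\frac{\kappa'J}{1+\nu/\ln(K/\nu)}-O(1).
\end{equation*}
\end{theorem}

We construct a bounded potential that rises by at most a constant in any transfer and falls by a constant in every internal one. Throughout, $\eta$ is a sufficiently small absolute constant, and $O(\eta)$ hides only absolute constants that do not depend on $\eta$.

\subsection{Classes, Marks, and the Potential}

For $s\in\{1,2\}$, define
\begin{align*}
\theta_1&:=\tfrac18\ln(K/\nu),\qquad \theta_2:=1,\\
D_s&:=\big\lceil\eta^{-1}\max\{1,\nu/\theta_s\}\big\rceil,\\
L_1&:=2D_2,\qquad L_2:=\lfloor\eta^4K\rfloor .
\end{align*}
From $L_1\le4\nu/\eta$ and $K\ge\eta^{-10}\nu$, we get
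\begin{equation}
\theta_s\ge1,\quad 2D_s\le L_s\le L_2,\quad e^{4\theta_s}L_s\le\eta^3K. \label{eq:param}
\end{equation}

Each step below $2D_1$ is its own class. The intervals $[2D_1,L_1)$ and $[2D_2,L_2)$ are the \emph{low} classes. We also use the mirror images of all these classes under $a\mapsto K-1-a$, and call the images of the low classes \emph{high}. The remaining steps are cut into $O(\eta^{-5})$ \emph{middle} classes with at most $\eta L_2/2$ steps each. Thus
\begin{equation}
G=O(D_1+\eta^{-5}). \label{eq:G}
\end{equation}
An internal transfer is called low, middle, or high after its class. A low transfer of \emph{type} $s$ has $2D_s<\ell_i\le\ell_j<L_s$.

Service $n$ has a \emph{copy} on each path in $S_n$ and a \emph{hole} on each other path. Complementing all caches exchanges copies with holes, $i$ with $j$, $A$ with $B$, and low with high transfers. Our construction is symmetric under this exchange, so we describe it for copies. The same definitions apply to holes.

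Some copies are \emph{marked}, which records that they were placed on a freely selected path. Let $R_n\subseteq S_n$ be the set of paths with a marked copy of $n$. Initially there are no marks. When $z$ moves, its mark, if any, moves with it. Any other deleted copy loses its mark. In a low transfer of type $s$, we do the following.
\begin{enumerate}
\item If $|R_i|\ge D_s$, erase all marks in $R_i$.
\item Select $A\in S_i\setminus R_i$, $B$, and $z$, and perform the transfer.
\item Mark the new copy of $j$.
\end{enumerate}
Note that $|S_i\setminus R_i|\ge\ell_i/2$ in the second step. No other transfer creates marks on copies. After each transfer, we \emph{purge} the marks on the copies of any service that has more than $\eta K$ copies.

The first part of the potential measures how often marks coincide with each other or with the copies of some service. A \emph{labeling} is a map $\sigma:\{1,\dots,N\}\to\{1,\dots,2N\}$ with $\sigma(n)\ne n$ for all $n$. \emph{Group} $y$ is the set $\sigma^{-1}(y)$. Let $w_y$ be the total number of marks of its members, and let $V_y$ be the union of their sets $R_n$. Put $S_y:=\emptyset$ and $\ell_y:=0$ for $y>N$. With $L=L_s$, define
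\begin{align*}
h_y&:=\big[\min\{|V_y\cap S_y|,L\}-\eta w_y-\eta[\ell_y-L]_+\big]_+,\\
r_y&:=\big[\min\{w_y-|V_y|+h_y,\,2L/\eta\}-\eta w_y\big]_+ .
\end{align*}
The terms with coefficient $\eta$ gradually switch off large groups and large services. The \emph{score} of $\sigma$ is $r(\sigma):=\sum_yr_y$, and
\begin{equation*}
\Phi_s:=\frac1{\theta_s}\ln\sum_\sigma e^{\theta_sr(\sigma)}.
\end{equation*}
Let $\Phi_s'$ be the same quantity for holes. The following properties can be read from the definitions.
\begin{itemize}
\item[(a)] Erasing a mark raises the score by at most $2\eta$. Deleting an unmarked copy raises it by at most $\eta$.
\item[(b)] Adding an unmarked copy of $n$ on path $k$ affects only $r_n$. It raises $r_n$ by at most $1$, and only if $k\in V_n$.
\item[(c)] Marking a copy of $n$ on path $k$ affects only $r_y$ for $y=\sigma(n)$. It raises $r_y$ by at most $1$, and only if $k\in V_y\cup S_y$.
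\item[(d)] If $w_y\ge2L/\eta^2$, then $r_y=0$. If $\ell_y\ge2L/\eta$, then $h_y=0$.
\end{itemize}

The second part measures how many services have nearly equal supports. Let $\mu_n:=\min\{\ell_n,K-\ell_n\}$. The score of a pair of services $\{u,v\}$ is
\begin{equation*}
\big[\eta\min\{\mu_u,\mu_v\}-|S_u\triangle S_v|\big]_+ .
\end{equation*}
A \emph{matching} $\sigma$ is a set of disjoint pairs, and its score $r(\sigma)$ is the sum of their scores. Let $\Phi_0:=\ln\sum_\sigma e^{r(\sigma)}$, where the sum is over all matchings. The potential is
\begin{equation*}
\Psi:=60\,\Phi_0+\sum_{s=1}^2(\Phi_s+\Phi_s')-\tfrac12(\text{number of marks}),
\end{equation*}
where marks on both copies and holes are counted.

\emph{The selection rule takes an admissible triple $(A,B,z)$ that minimizes the value of $\Psi$ after the transfer and before purging.} For internal transfers, we bound this minimum by the expectation under a random triple. In a low or middle transfer, $A$ is uniform on $S_i\setminus R_i$ or on $S_i$, respectively. Independently, $B$ is uniform on the complement of $S_j$. Then $z$ is uniform on $X_B\setminus X_A$.

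Each of the five terms $\Phi$ has the form $\theta^{-1}\ln\sum_\sigma e^{\theta r(\sigma)}$. Let $\pi$ be the probability distribution proportional to $e^{\theta r(\sigma)}$. If the scores change by $\Delta(\sigma)$, then $\Phi$ changes by
\begin{equation}
\frac1\theta\ln\sum_\sigma\pi(\sigma)e^{\theta\Delta(\sigma)}\le\max_\sigma\Delta(\sigma). \label{eq:soft}
\end{equation}

\subsection{Bounding the Changes of $\Phi_s$ and $\Phi_s'$}

We first show that the erasure in a low transfer pays for itself, because all erased marks coincide with copies of $j$.

\begin{lemma}
\label{lem:erase}
The first step of a low transfer does not increase $\Psi$.
\end{lemma}
\begin{IEEEproof}
Let the transfer have type $s$, and suppose that $b\ge D_s$ marks are erased. For each labeling $\sigma$, we construct a labeling $\sigma'$ whose score in $\Phi_s$ before the erasure exceeds the score of $\sigma$ after it by at least $(1-2\eta)b$. Let $w_j,V_j,h_j,r_j$ refer to $\sigma$ after the erasure. At that point, the label of $i$ has no effect on any score.

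Suppose that $h_j>0$ and $r_j>0$. Since $\ell_j\le L_s$, we have $w_j<L_s/\eta$ and
\begin{equation*}
r_j=(1-2\eta)w_j-|V_j\setminus S_j|.
\end{equation*}
Obtain $\sigma'$ by moving $i$ into group $j$. Its $b$ marks lie in $S_i\subseteq S_j$, so they leave $V_j\setminus S_j$ unchanged. Also $w_j+b\le2L_s/\eta$, so the cap in $r_j$ has no effect. Hence $r_j$ grows by at least $(1-2\eta)b$.

Suppose instead that $h_j=0$ or $r_j=0$. If group $j$ has members other than $i$, then some label above $N$ is unused, and we first move those members there. Their score does not decrease. Then make $i$ the only member of group $j$, which gives this group a score of at least $(1-2\eta)b$.

The labeling $\sigma$ is determined by $\sigma'$, the old label of $i$, and the new label used, if any. The map is thus at most $2N(N+1)\le N^4$ to one. Therefore $\Phi_s$ falls by at least
\begin{equation*}
(1-2\eta)b-4\nu/\theta_s\ge(1-6\eta)b .
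\end{equation*}
By (a), $\Phi_{3-s}$ rises by at most $2\eta b$. The last term of $\Psi$ rises by $b/2$, and the other terms do not change.
\end{IEEEproof}

The next lemma controls the displaced service $z$. A path with many opportunities for a coincidence differs from a random path in many services, so there are also many candidates for $z$.

\begin{lemma}
\label{lem:marks}
In the last two steps of a low transfer, each of $\Phi_1,\Phi_2,\Phi_1',\Phi_2'$ rises by at most $O(\eta)$ in expectation.
\end{lemma}
\begin{IEEEproof}
Fix $A$ and one of the four terms, with parameters $L$ and $\theta$. By \emph{tokens} we mean copies or holes, according to the term, and $\ell_y$ now counts the tokens of $y$. In either case, one token of $z$ moves between $A$ and $B$. If tokens are holes, the changes to $i$ and $j$ have no effect, because these services have more than $K/2$ holes, none of them marked, and $h_i=h_j=0$ by (d).

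Fix a labeling $\sigma$, and consider the state before any token moves. Group $y$ is \emph{live} if $w_y<2L/\eta^2$. The \emph{relevant} tokens of a live group $y$ are the marked tokens of its members and, if $\ell_y<2L/\eta$, all tokens of $y$. A live group has at most $4L/\eta^2$ relevant tokens. A token is relevant to at most two groups, and the owner of a relevant token has at most $\eta K$ tokens. Say that $\sigma$ is \emph{hit} if one of the following occurs.
\begin{itemize}
\item[(i)] The moving token of $z$ is relevant to a group that has a relevant token on its destination path.
\item[(ii)] Tokens are copies, and group $j$ or group $\sigma(j)$ has a relevant token on $B$.
\end{itemize}

Apply the changes in the order $z$, $j$, $i$. By (a)--(c), the score rises by at most $4+4\eta$. We claim that it rises by at most $4\eta$ if $\sigma$ is not hit. The changes to $z$ and $j$ cause no net decrease of any $w_y$ or $\ell_y$. By (d), a group that is not live therefore keeps score zero, and a group with $\ell_y\ge2L/\eta$ can be scored as if $S_y$ were empty. Since $\sigma(n)\ne n$ for all $n$, an increase through (b) or (c) then requires (i) or (ii). Only the deletions remain. They contribute at most $3\eta$ for $z$ and $\eta$ for the unmarked copy of $i$.

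Next, we bound the probability of a hit. The path $B$ is uniform on at least $K/2$ paths. A live group thus has at most $q:=8L/(\eta^2K)$ relevant tokens on $B$ in expectation, and (ii) has probability at most $2q$.

Let $Y$ be the set of services that have a token on $A$ and at most $\eta K$ tokens in total. If $Y$ is empty, then (i) is impossible. Otherwise, each choice of $z$ that causes (i) gives a different pair of tokens, one on $A$ and one on $B$, that are relevant to a common group. The expected number of such pairs is at most $2|Y|q$.

Call $B$ \emph{typical} if at least half of the services in $Y$ have no token on $B$. This event does not depend on $\sigma$, and by Markov's inequality it fails with probability at most $4\eta$. For typical $B$,
\begin{equation*}
|X_B\setminus X_A|=|X_A\setminus X_B|\ge|Y|/2 .
\end{equation*}
Hence, for every $\sigma$, the probability that $B$ is typical and $\sigma$ is hit is at most $4q+2q=6q$.

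By \eqref{eq:soft} and $\theta\ge1$, the term under consideration rises by at most $4\eta+e^{4\theta}\pi(\{\sigma\text{ is hit}\})$. We use this bound for typical $B$, and the bound $5$ otherwise. The expected rise is at most $24\eta+6qe^{4\theta}$, which is $O(\eta)$ by \eqref{eq:param}.
\end{IEEEproof}

\subsection{Bounding the Change of $\Phi_0$}

A transfer adds or deletes at most four copies, so it changes the score of any matching by at most $4+4\eta\le5$.

\begin{lemma}
\label{lem:pairs}
The expected change of $\Phi_0$ is at most $O(\eta)$ in a low transfer, and at most $-1/3$ in a middle transfer.
\end{lemma}
\begin{IEEEproof}
Fix a matching $\sigma$. A pair $\{u,v\}\in\sigma$ is \emph{close} if $|S_u\triangle S_v|\le\eta\min\{\mu_u,\mu_v\}+5$ before the transfer. All other pairs have score zero both before and after it. A path \emph{splits} $\{u,v\}$ if it lies in $S_u\triangle S_v$. Consider the following events.
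\begin{itemize}
\item[(i)] $A$ splits a close pair that contains $i$.
\item[(ii)] $B$ splits a close pair that contains $j$.
\item[(iii)] Both $A$ and $B$ split a close pair that contains $z$.
\end{itemize}
Suppose that none of them occurs. A close partner of $i$ is then cached on $A$, and a close partner of $j$ is not cached on $B$. Neither can be $z$. Hence $|S_u\triangle S_v|$ grows by at least one for every close pair that contains $i$ or $j$, and it does not shrink for a close pair that contains $z$. No pair gains score. Moreover, if $i$ or $j$ is in a pair of score at least $1$, then this pair loses at least $1-\eta\ge1/2$.

Events (i) and (ii) have probability $O(\eta)$. Indeed, $A$ is uniform on at least $\ell_i/2$ paths, $B$ is uniform on $K-\ell_j$ paths, and both $\ell_i$ and $K-\ell_j$ are at least $1/\eta$.

For (iii), note that one of $A$ and $B$ is uniform on at least $K/3$ paths. Condition on the other one. Suppose that it splits $f\ge1$ close pairs, and that $f'$ of these are split by both paths. Then $E[f']=O(\eta)f$. Each of the other $f-f'$ pairs contributes an element to $X_A\triangle X_B$, so $|X_B\setminus X_A|\ge(f-f')/2$. Each pair split by both paths contains at most one candidate for $z$. Given $A$ and $B$, event (iii) thus has probability at most $2f'/(f-f')\le4f'/f$ if $f'\le f/2$, and the bound $4f'/f$ is trivial otherwise. Its overall probability is $O(\eta)$.

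It follows that $E[e^{\Delta(\sigma)}]\le1+O(\eta)$ for every $\sigma$. Jensen's inequality and \eqref{eq:soft} give the first claim.

In a middle transfer, $S_i\subseteq S_j$, $\ell_j-\ell_i\le\eta L_2/2$, and $\mu_i,\mu_j\ge L_2$. The pair $\{i,j\}$ therefore has score at least $\eta L_2/2\ge\eta^{-5}\nu/4$. Let $\pi_0$ be the probability under $\pi$ that neither $i$ nor $j$ is in a pair of score at least $1$. In such a matching, replace the pairs that contain $i$ or $j$ by $\{i,j\}$. This map is at most $N^2$ to one, and the removed pairs have total score below $2$. Hence
\begin{equation*}
\pi_0\le N^2\exp(2-\eta^{-5}\nu/4)\le\eta .
\end{equation*}
The expected change of $\Phi_0$ is thus at most $\ln(\pi_0+e^{-1/2}+O(\eta))\le-1/3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rule}]
A low transfer creates one mark. By Lemmas~\ref{lem:erase}--\ref{lem:pairs}, the selection rule changes $\Psi$ by at most $-1/2+O(\eta)\le-1/4$. By symmetry, the same holds for high transfers.

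In every other transfer, (a)--(c) show that each of $\Phi_1,\Phi_2,\Phi_1',\Phi_2'$ rises by at most $4$, and at most two marks disappear. Hence $\Psi-60\Phi_0$ rises by at most $17$. By Lemma~\ref{lem:pairs}, a middle transfer changes $\Psi$ by at most $17-20<-1/4$. A transfer that is not internal raises $\Psi$ by at most $17+300=317$.

Each purged mark raises $\Psi$ by at most $1/2+4\eta\le1$. A copy is newly marked only when its service has at most $L_2$ copies. A purge therefore removes at most $L_2$ marks, and the service has gained at least $\eta K-L_2$ copies since its last mark was created. The same holds for holes. In total, at most $2JL_2/(\eta K-L_2)\le J/8$ marks are purged.

There are finitely many states, so $\Psi$ is bounded. Summing its changes gives
\begin{equation*}
\tfrac14J_{\rm int}\le317(J-J_{\rm int})+\tfrac18J+O(1).
\end{equation*}
Thus $J\le2538(J-J_{\rm int})+O(1)$. Lemma~\ref{lem:count} and \eqref{eq:G} complete the proof.
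\end{IEEEproof}

\section{Unequal Costs and Quantization}
\label{sec:unequal}

The model of~\cite{rosc} allows service-dependent instantiating costs and fractional solutions outside $\mathbb D_K$. We now show that each feature carries an additional price.

\begin{theorem}
\label{thm:unequal}
Let $K\ge4$ and $m\ge4K^4$. If one service has instantiating cost $\beta_0$ and all others have cost $\beta$, then for every $W$,
\begin{equation*}
c^*\ge1+\frac{3(K-1)}{2K}\cdot\frac{\beta}{\beta+\beta_0}.
\end{equation*}
This bound tends to $\frac52-\frac3{2K}>2$ as $\beta_0/\beta\to0$.
\end{theorem}
\begin{IEEEproof}
We give a challenge strategy. Let $u$ be the service of cost $\beta_0$, and call the others \emph{ordinary}. The first target has $u$ at level $0$ and three pools of ordinary services: $3K^4$ at level $1$, $K^3$ at level $2$, and $K^2$ at level $K-1$. One more service makes their total level a multiple of $K$. The rest are placed at levels $0$ and $K$ so that the target is full. Since $m\ge4K^4$, this is possible with at least $K$ services at level $K$. Services change pools as their levels change. Each round has three phases.

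\emph{Phase 1} repeats the following $K$ times. Make a transfer from a service at level $K$ to $u$, and let $\{A\}$ be the support of $u$ in the ensemble shown next. Then make a transfer from $u$ to a service $j$ in the first pool with $S_j=\{A\}$.

Such a service exists. All paths hold $M$ services, and at most $2K^3$ fractional services lie outside the first pool. Every path therefore holds at least $(3K^4-K)/K-2K^3>0$ services of that pool. The second transfer needs two ordinary loads, since some path must load $j$, and $A$ must replace $u$ by a service other than $j$.

\emph{Phase 2} picks $K$ services of the second pool with a common support $\{A,A'\}$, which exist by the pigeonhole principle. A single target lowers all of them to level $1$ and raises $u$ to level $K$. Each picked service is evicted from $A$ or $A'$, and each of the other $K-2$ paths evicts a service to make room for $u$. The total level of the ordinary services falls by only $K$, so at least $K-2$ ordinary loads occur.

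\emph{Phase 3} picks $K$ services of the third pool that are missing from a common path $A$. A single target raises all of them to level $K$ and lowers $u$ to level $0$. Path $A$ loads these $K$ services, and each other path must replace $u$. At least $2K-1$ ordinary loads occur.

A round restores the number of services at every level and needs at least $5K-3$ ordinary loads. Its targets raise the levels of ordinary services by $2K$ in total, and the level of $u$ by $2K$. The strategy thus has ratio
\begin{equation*}
\frac{(5K-3)\beta+2K\beta_0}{2K(\beta+\beta_0)},
\end{equation*}
and Lemma~\ref{lem:force} applies.
\end{IEEEproof}

The regret bound of ROSC contains the term $\alpha UT/K$, where $U$ bounds the number of requests per slot. The next result shows that no $K$-path algorithm removes this term in general, even with an arbitrarily large factor $c$.

\begin{theorem}
\label{thm:quant}
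Let $N=2M$, $U=N(N+1)/2$, and $2\alpha NW\le\min_n\beta_n$. There is a constant fractional solution in $\mathbb D$, for which $I(P)=O(1)$, such that every $K$-path algorithm has a request sequence with $U$ requests per slot and
\begin{equation*}
C\ge F(P)+\frac{\alpha UT}{6K}-O(1).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Give probability $1/(2K)$ to $M$ services and $1-1/(2K)$ to the others, and use ranked requests. Then $|e_{n,t}|\ge1/(2K)$ for all $n$ and $t$. For every integer $\tau$,
\begin{equation*}
\sum_{\lambda=1}^N\big|\lambda-\tau-\tfrac12\big|\ge\frac{N^2}4\ge\frac U3 .
\end{equation*}
Since $\epsilon\le1$, the claim follows from Lemma~\ref{lem:ranked}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

This paper quantifies the loss incurred when a fractional caching solution is rounded to $K$ deterministically updated, equally likely sample paths. For equal instantiating costs, the factor $3$ used by ROSC can be lowered to $2-1/K$, and no further when $m\ge2^{K+1}$. For all parameters, the optimal factor is $2-\Theta(1/d)$, so the pigeonhole obstruction determines its distance from $2$ up to a constant. With unequal costs, the lower bound rises toward $5/2$. We have not determined the exact factor for unequal costs. Our selection rule also sums over exponentially many labelings and matchings, and we leave open whether its guarantee can be attained in polynomial time.

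\end{document}
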